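# One Rare String Shows That Temperature One Is Generically Suboptimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion models gain speed by drawing several tokens independently in one round. Amin, Yin, and Khanna (2026) showed that this moves the best sampling temperature: for almost every target distribution, temperature one fails to minimize output KL divergence, even with an exact denoiser. Their proof solves the sampler on a specially constructed family of targets and then applies a zero-set theorem for multivariate analytic functions. We prove the full theorem without either ingredient. Let one string have weight $t$ and hold the other weights fixed. Tempering turns $t$ into $t^\lambda$, whose derivative at $\lambda=1$ is $t\log t$. This function has infinite slope at zero, and nothing else in the sampler can cancel it. The same argument covers every fixed temperature and a class of adaptive reveal rules.

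## 1 Introduction

Masked diffusion language models learn to predict one token at a time, but generate many tokens at once (Austin et al., 2021; Sahoo et al., 2024). An exact denoiser predicts best at temperature one. The main theoretical result of Amin et al. (2026, Theorem 2) is that it almost never *generates* best there.

The difficulty is to show that the temperature derivative of the output error is not identically zero as a function of the target. The output law is a mixture over exponentially many reveal paths, and its derivative contains terms of both signs. The original proof handles this by designing a target for which the whole mixture can be computed.

We show that no output law needs to be computed. As one string becomes rare, a single power in the sampler's formula loses smoothness. For every other string, that power occurs only in denominators. Its effect therefore has a sign that can be read off directly.

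The paper makes two contributions:

1. **A proof with no example to solve.** We obtain the full theorem from one application of the chain rule and one sign observation, followed by isolated zeros and Fubini's theorem (Section 2.2; complete proof in Appendix A.2).
2. **A wider conclusion from the same argument.** Every fixed temperature is generically suboptimal, also under a class of reveal rules that read the generated tokens (Section 2.3).

**Relation to prior work.** Theorem 1 below and the plan of studying the zeros of an analytic derivative are due to Amin et al. (2026). Theirs is the only earlier proof we know of. Exactness of sequential sampling is standard (see, e.g., Ben-Hamu et al., 2025). So is the use of Fubini's theorem for analytic zero sets, as Mityagin (2015) notes. The infinite slope of $t\log t$ is a familiar tool in information theory; Siddhu (2021), for example, uses it to prove positivity of quantum capacities. Our contribution is to find this singularity in the tempered sampler and show that it cannot cancel. Other work quantifies the error of parallel draws (Lavenant & Zanella, 2025; Chen et al., 2025) and compares tempered parallel and sequential decoding (Li & Shen, 2026).

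## 2 Why One Rare String Is Enough

### 2.1 The sampler is a sum of products of ratios

Let $X\sim P$ on $\mathcal V^L$, where $\mathcal V$ is finite. A grid $0=a_0<\dots<a_N=1$ has masses $\delta_k=a_k-a_{k-1}$. Each position $i$ independently receives a round $K_i$, with $\Pr(K_i=k)=\delta_k$. The reveal path $K$ thus has probability $\nu(K)=\prod_i\delta_{K_i}>0$. Position $i$ is drawn given the earlier positions $A_i=\{j:K_j<K_i\}$, independently of the others in its round. The output law is

$$
\pi_\lambda(x)=\sum_K\nu(K)\prod_{i=1}^L q^i_\lambda(x_i\mid x_{A_i}).\tag{1}
$$

Here $q^i_\lambda(v\mid x_A)\propto P(X_i=v\mid X_A=x_A)^\lambda$ is the Bayes denoiser at inverse temperature $\lambda>0$.

The normalization of $P$ plays no role in these conditionals. For positive weights $w\propto P$, let $w_i(x_A,v)$ be the total weight of the strings that agree with $x$ on $A$ and carry $v$ at position $i$. Then

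$$
q^i_\lambda(x_i\mid x_A)=\frac{w_i(x_A,x_i)^\lambda}{\sum_{v\in\mathcal V}w_i(x_A,v)^\lambda}.\tag{2}
$$

### 2.2 An infinite slope rules out cancellation

Call $\lambda_0$ *stationary for $P$* if $\partial_\lambda\mathrm{KL}(P\,\|\,\pi_\lambda)$ vanishes at $\lambda_0$. Closedness and Lebesgue measure refer to the open simplex of full-support targets.

**Theorem 1 (Generic suboptimality of temperature one; Amin et al., 2026).** *Suppose $L\ge2$ and $|\mathcal V|\ge2$, and sample with the Bayes denoiser.*

**(a)** *A sampler that reveals at most one position per round, in an order independent of $X$, has $\pi_1=P$. Hence $\lambda=1$ is optimal for it.*

**(b)** *Fix any grid with $N\ge2$ in (1). The set of full-support targets for which $\lambda=1$ is stationary is closed and Lebesgue-null. Each full-support target outside this set has $\mathrm{KL}(P\,\|\,\pi_\lambda)<\mathrm{KL}(P\,\|\,\pi_1)$ for some $\lambda\ne1$.*

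The idea for (b) is to vary the weight $t$ of a single string. The log-loss has the form $F(t,t^\lambda,\lambda)$, where $F(t,s,\lambda)$ is analytic even at $t=s=0$. Its derivative at $\lambda=1$ is therefore

$$
F_\lambda+F_s\cdot t\log t.
$$

At $t=s=0$ we have $F_s>0$, because increasing $s$ diverts probability to a string that the target never produces. The derivative thus has infinite slope at $t=0$, and cannot vanish identically (Appendix A.2).

For two bits with rare string $11$, the path that draws the first bit and then the second produces $10$ with a final factor

$$
\frac{w(10)^\lambda}{w(10)^\lambda+s},\qquad s=t^\lambda.
$$

This factor decreases in $s$. The sign has the same explanation for every length, vocabulary, and grid.

### 2.3 No other fixed temperature does better

The proof uses only two reveal paths, and uses nothing about their probabilities except positivity. It therefore tolerates adaptive choices.

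A *fixed reveal rule* selects a set of masked positions in each round and finishes within $N$ rounds. Its selection probabilities may depend on earlier selections and revealed tokens, but not on $P$ or $\lambda$. Let $\nu_x$ be the law of its path when the revealed tokens are read from the string $x$.

**Proposition 1 (Any temperature, adaptive reveals).** *Let $L\ge2$ and $|\mathcal V|\ge2$, and use the Bayes denoiser with a fixed reveal rule. Suppose that, for every $x$, the last nonempty round is a singleton with $\nu_x$-probability strictly between $0$ and $1$. Then, for each $\lambda_0>0$, the full-support targets for which $\lambda_0$ is stationary form a closed null set.*

Every grid with $N\ge2$ meets the hypothesis. The proof replaces $t\log t$ by $t^{\lambda_0}\log t$ (Appendix A.3). Theorem 1 does not depend on this extension.

## 3 Discussion and Conclusion

**A sign replaces a calculation.** The original proof constructs a correlated $|\mathcal V|$-ary pair padded with independent tokens. It finds the tempered conditionals, sums over paths, reduces the output KL to a Bernoulli KL, and evaluates the derivative. One substitution and the sign of $F_s$ replace all of these steps. The symmetry needed to solve the example plays no role.

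**One variable is enough.** The argument applies on every line along which a single weight varies. Starting from any full-support target, reweighting any one string makes temperature one nonstationary, apart from isolated values of the weight. Fubini's theorem then applies directly, with no multivariate zero-set theorem.

**Scope and limitations.** Like the original theorem, ours does not say whether the improving temperature is higher or lower, or how large the gain is. The solvable family of Amin et al. remains informative on both questions. Proposition 1 does not cover remasking, or confidence-based selection, whose rule depends on the denoiser.

## AI use statement

This paper was written by an AI system. The proofs use no numerical computation and have not been checked by a proof assistant.

## A Rare-String Analysis

### A.1 Preliminaries: conventions and standard facts

Logarithms are natural, analytic means real-analytic, and subscripts on $F$ denote partial derivatives. Besides calculus and Fubini's theorem, we use two textbook facts:

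- Sums, products, and exponentials preserve analyticity, as do reciprocals and logarithms of positive functions.
- An analytic function on an open interval either vanishes identically or has isolated, hence countably many, zeros.

### A.2 Proof of Theorem 1: generic suboptimality of temperature one

**Part (a).** Along any fixed order, the Bayes conditionals multiply to $P(x)$. Averaging over orders gives $\pi_1=P$.

**Part (b): vary one weight.** Fix a string $z$. Parameterize full-support targets by

$$
R=P(\,\cdot\mid X\ne z),\qquad t=\frac{P(z)}{1-P(z)}\in(0,\infty).
$$

Take $w(z)=t$ and $w(x)=R(x)$ for $x\ne z$. The loss

$$
\ell=-\sum_xw(x)\log\pi_\lambda(x)=(1+t)\big[\mathrm{KL}(P\,\|\,\pi_\lambda)+H(P)\big]
$$

has the same stationary points in $\lambda$ as the KL divergence. Put $g=\partial_\lambda\ell\,|_{\lambda=1}$, and hold $R$ fixed until Step 4.

**Step 1: name the singular power.** Wherever the single-string term $w(z)^\lambda=t^\lambda$ occurs in (2), replace it by an independent variable $s$. This writes

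$$
\ell=F(t,t^\lambda,\lambda).
$$

The function $F(t,s,\lambda)$ is analytic near every point with $t,s\ge0$ and $\lambda>0$, because the following quantities are positive there:

- Each remaining base in (2), since it includes the weight of a string other than $z$.
- Each denominator in (2), since at most one of its $|\mathcal V|\ge2$ terms is $s$.
- Each $\pi_\lambda(x)$, since the path that reveals all $L\ge2$ positions together contributes a product free of $s$.

**Step 2: read off the sign.** At $t=0$, the loss involves only strings $x\ne z$. In the products (1) for such a string, $s$ appears only in denominators, so $\partial_s\pi_\lambda(x)\le0$.

The inequality is strict if $x$ differs from $z$ only at position $L$. Indeed, $s$ then appears on the path that reveals position $L$ in round two and all other positions in round one. Hence

$$
F_s(0,0,\lambda)=-\sum_{x\ne z}R(x)\,\frac{\partial_s\pi_\lambda(x)}{\pi_\lambda(x)}\bigg|_{t=s=0}>0.\tag{3}
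$$

**Step 3: apply the chain rule.** For $t>0$,

$$
g(t)=F_\lambda(t,t,1)+F_s(t,t,1)\,t\log t.\tag{4}
$$

If $g$ vanished identically, then for small $t>0$ we would have

$$
t\log t=-\frac{F_\lambda(t,t,1)}{F_s(t,t,1)}.
$$

By Step 1 and (3), the right side is differentiable at $0$. The left side has infinite slope there, a contradiction. Since $g$ is analytic on $(0,\infty)$, its zeros are isolated.

**Step 4: integrate over the other weights.** By (1) and (2), $g$ is continuous in $(R,t)$, so its zero set is closed. For each $R$ this set contains only countably many values of $t$, so it is null by Fubini's theorem. The map $(R,t)\mapsto P$ is a diffeomorphism onto the open simplex and preserves both properties. Finally, where $g\ne0$, a small change of $\lambda$ in the direction of $-g$ strictly lowers the KL divergence. ∎

### A.3 Proof of Proposition 1: any temperature, adaptive reveals

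**The two paths still exist.** Formula (1) holds with $\nu_x(K)$ in place of $\nu(K)$, and these coefficients do not depend on $(t,s,\lambda)$.

In Step 1, use for each $x$ a path of positive $\nu_x$-probability whose last nonempty round has at least two positions. No position on this path sees all the others, so its product is free of $s$.

In Step 2, use a path $K$ with $\nu_z(K)>0$ that ends in a singleton $\{i\}$, and let $x$ differ from $z$ only at $i$. The rule has selected every position before it sees this token, so $\nu_x(K)=\nu_z(K)>0$. The factor for position $i$ has $s$ in its denominator. Thus $F$ is analytic as before, and $b:=F_s(0,0,\lambda_0)>0$.

**The logarithm still cannot cancel.** The function $f(t)=F_\lambda(t,0,\lambda_0)$ is analytic at $0$, and $F_\lambda(t,t^{\lambda_0},\lambda_0)=f(t)+O(t^{\lambda_0})$. The chain rule gives

$$
\partial_\lambda\ell\,|_{\lambda=\lambda_0}=f(t)+\big(b+o(1)\big)\,t^{\lambda_0}\log t\qquad(t\downarrow0).
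$$

If the left side vanished identically, then $f(t)\sim-b\,t^{\lambda_0}\log t$. But a function analytic at $0$ either vanishes near $0$ or is asymptotic to $ct^m$ for some $c\ne0$ and integer $m\ge0$. Neither case is compatible with the logarithm. The left side is analytic on $(0,\infty)$ and so has isolated zeros, and Step 4 completes the proof. ∎
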